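# ORDER INTERVAL CUTTING METHOD FOR ORDER CONVEX SYSTEMS WITH INVERSE-NONNEGATIVE JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be order convex on an order interval in $R^n$, negative at the lower endpoint and nonnegative at the upper one, with a bounded Jacobian whose inverse is nonnegative. Let $\kappa$ be its scaled Lipschitz constant and $L=\log_2(4n\kappa/\varepsilon)$. We construct nested order intervals which contain the zero of $F$ and have relative width at most $\varepsilon$ after $O(L\log^2L)$ steps. Like a Newton step, each step uses $O(n^2)$ scalar values of $F$ and $F'$. If $F'$ is Lipschitz continuous, the widths also converge quadratically. The global part of the method needs only $O(nL\log^2L)$ evaluations of the largest component of $F$ and its gradient. Among deterministic methods using this information, that count is optimal up to a factor $O(\log^2L)$ when $n\ge2$, $\kappa\ge\max(n,256)$ and $1/\kappa\le\varepsilon<1/2$.

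## 1. Introduction

We seek two-sided bounds for a solution of
$$f(x)=0,\tag{1}$$
where $f:D\subset R^n\to R^n$. Let $X^0=[\underline x^0,\bar x^0]\subset D$ and $F=Pf$ with $P$ nonsingular. Our standing assumption is the following.

**(H)** On $X^0$ the map $F$ is order convex and G-differentiable, $F'$ is bounded, and $F'(x)^{-1}$ exists and is nonnegative. Moreover $F(\underline x^0)<0\le F(\bar x^0)$.

Li [1, Theorem 3.1] applies $x\mapsto x-F'(\bar x^k)^{-1}F(x)$ to both endpoints and asserts that the resulting intervals enclose the solution and converge quadratically. Our assumption is that of [1], with the bound on $F'$ and the strict inequality added (see Remark 3.1). The enclosure can fail without a further condition, such as the isotonicity of $F'$ in [2, 13.3.4]. Even when it holds, the number of steps can be proportional to the number $\kappa$ defined in (3). Examples of both are given in section 3.

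Later work weakened the convexity conditions [3] and raised the local order [4]. Global bounds are known in several special cases:

- Monotone polynomial systems are treated in [5, 6], and scalar equations in [7].
- For fully convex $F$, the center of gravity method applies [8].
- If all $F'(x)$ are M-matrices, then in the normalization (4) the map $x-F(x)/\kappa$ is isotone and subhomogeneous. It is therefore nonexpansive in logarithmic coordinates, and the methods for maximum-norm contractions in [9, 10] apply.

Assumption (H) implies neither full convexity nor a sign pattern for $F'$. Under (H) alone we obtain valid enclosures in $O(L\log^2L)$ steps, where $L=\log(4n\kappa/\varepsilon)$. Thus the dimension and $\kappa$ enter the number of steps only through a logarithm. No constant of the problem has to be known. All counts refer to evaluations, in exact arithmetic.

The obstacle is that a tangent plane at $z$ is known to give a valid cut only when $z$ is comparable with the unknown solution. One could ensure this by a line search for every cut, as in the supporting hyperplane method [11], at a price of about $L$ evaluations per cut. We make the cuts provisionally instead, and confirm whole groups of them later by an order test. Cutting planes for a different nonconvex class, the star-convex functions, appear in [12].

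Section 2 contains the test and the cutting method. Section 3 adds a Newton step and proves the main theorem. Section 4 gives lower bounds.

Inequalities between vectors or matrices, including strict ones, hold in every component. We write $e=(1,\dots,1)^T$ and $W([\underline x,\bar x])=\bar x-\underline x$. The norm is the maximum norm or its induced norm, $|K|$ is the volume of $K$, and $\log$ has base 2. Order convexity means convexity on every segment with comparable endpoints. It gives
$$F(y)\ge F(x)+F'(x)(y-x)\quad\text{if }x\le y\text{ or }y\le x.\tag{2}$$
In particular $F'(\bar x^0)W(X^0)>0$, so $W(X^0)>0$. Put
$$\kappa=\sup_{x\in X^0}\max_i\frac{\sum_j|\partial_jF_i(x)|\,W(X^0)_j}{|F_i(\underline x^0)|}.\tag{3}$$
Translations and positive diagonal scalings preserve (H) and $\kappa$. In sections 2 and 3 we therefore assume
$$X^0=[0,e],\qquad F(0)=-e,\qquad\|F'(x)\|\le\kappa.\tag{4}$$
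Widths are then relative to $W(X^0)$. Also $F$ is $\kappa$-Lipschitz and $\kappa\ge1$.

## 2. Order Interval Test and Cutting Method

Let $g(x)=\max_iF_i(x)$, and let $a(x)$ be row $i$ of $F'(x)$ for the least maximizing index $i$. A *residual evaluation* at $x$ returns $g(x)$, $i$ and $a(x)$. The function $g$ is order convex and $\kappa$-Lipschitz, and
$$g(y)\ge g(x)+a(x)(y-x)\quad\text{for comparable }x,y\in X^0.\tag{5}$$

**Lemma 2.1.** *System (1) has exactly one solution $x^*$ in $X^0$. If $z\in X^0$ and $g(z)\le-\eta\le0$, then $z+(\eta/\kappa)e\le x^*$.*

*Proof.* We begin with the classical argument of [2]. Let $u^0=e$ and $u^{k+1}=u^k-F'(u^k)^{-1}F(u^k)$. Suppose that $u^k\in X^0$, $F(u^k)\ge0$, and $u^k\ge z$ whenever $F(z)\le0$. Then (2) gives $z\le u^{k+1}\le u^k$ for all such $z$, including $z=0$. It also gives $F(u^{k+1})\ge0$.

Hence $u^k$ decreases to a point $x^*$ above all such $z$. Since $\|F(u^k)\|\le\kappa\|u^k-u^{k+1}\|$, this point is a solution. Any solution $z$ satisfies $z\le x^*$, so $F'(z)(x^*-z)\le0$ by (2), and thus $z=x^*$.

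Finally, let $B=F'(x^*)^{-1}$. From $BF'(x^*)=I$ and $B\ge0$ we get $Be\ge e/\kappa$. By (2), $x^*-z\ge-BF(z)\ge\eta Be$. ∎

Call $c$ a *center* of a convex body $K$ if every hyperplane through $c$ leaves at least $|K|/4$ on each side. Centers are interior points. The centroid is a center, since by Grünbaum's theorem [13] each side then holds at least the fraction $(n/(n+1))^n$ of the volume.

**Lemma 2.2.** *Let $K$ be a convex body.*

(i) *If $K\subset\{y\ge l\}$ and $\Delta=\max_{y\in K}e^T(y-l)$, every center $c$ of $K$ satisfies $e^T(c-l)\ge\Delta/(4n)$.*

(ii) *Let $K'\subset K\cap\{y\ge b\}$ and $K''\subset K$ be convex bodies of volume at least $4\alpha|K|>0$, with centers $c'$ and $c''$. Then $c''-b\le\alpha^{-2}(c'-b)$.*

*Proof.* (i) Let $w\in K$ attain $\Delta$, and put $\lambda=e^T(c-l)/\Delta$. The set $\lambda w+(1-\lambda)K$ lies in $K\cap\{e^Ty\ge e^Tc\}$. Hence $1-n\lambda\le(1-\lambda)^n\le3/4$.

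(ii) Fix $j$ and put $s'=c'_j-b_j>0$ and $s''=c''_j-b_j$. We may assume $s''>s'$. By the Brunn–Minkowski inequality,
$$\varphi(s)=|K\cap\{y_j\ge b_j+s\}|/|K|$$
is log-concave. We have $\varphi(0)\le1$, $\varphi(0)-\varphi(s')\ge\alpha$ and $\varphi(s'')\ge\alpha$. Therefore
$$\alpha\le\varphi(s'')\le\varphi(0)\big(\varphi(s')/\varphi(0)\big)^{s''/s'}\le\exp(-\alpha s''/s').$$
So $s''/s'\le\alpha^{-1}\ln(1/\alpha)\le\alpha^{-2}$. ∎

The method keeps a polytope $K$, a number $\delta>0$, and a pair $(b,\beta)$ with $g(b)\le\beta<\delta$. For $b\le c\in X^0$ and $0<t\le1/8$, the *trial toward $c$ with step $t$* forms
$$(z,\zeta)=(1-t)(b,\beta)+t(c,\delta)$$
and makes one residual evaluation at $z$.

- If $g(z)\le\zeta$, the trial is *accepted*. We set $(b,\beta):=(z,\zeta)$ and $K:=K\cap\{y\ge z\}$.
- Otherwise it is *rejected*. We store the pair $(z,H)$, where $H=\{y:a(z)(y-c)\le0\}$.

Every trial ends with the following test: for each stored pair $(z,H)$ such that
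$$z\le b\quad\text{or}\quad g(z)\le0,\tag{6}$$
we set $K:=K\cap H$.

**Lemma 2.3.** *A rejected trial has $a(z)\ne0$. If in addition $z\le x^*$, then $H$ contains every $y$ with $\|y-x^*\|\le\delta/\kappa$.*

*Proof.* By (5), $a(z)(z-b)\ge g(z)-g(b)>t(\delta-\beta)>0$. Since $c-z=\frac{1-t}{t}(z-b)$,
$$g(z)+a(z)(c-z)>\zeta+(1-t)(\delta-\beta)=\delta.$$
If $z\le x^*$, then $g(z)+a(z)(x^*-z)\le0$. Hence $a(z)(x^*-c)<-\delta$, and the claim follows from (4). ∎

A *chain of length $m$ and reach $\tau$* is a sequence $K_0\supset\dots\supset K_m$ with these properties:

- $K_0$ is a value that $K$ has taken.
- $K_{s+1}=K_s\cap H_s$, where $(z_s,H_s)$ comes from a rejected trial toward a center $c_s$ of $K_s$.
- For the value of $b$ when the chain is completed, $z_s=b+\tau_s(c_s-b)$ with $0<\tau_s\le\tau$.

Its cuts need not have passed (6). By the definition of a center,
$$4^{-s}|K_0|\le|K_s|\le(3/4)^s|K_0|.\tag{7}$$

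For integers $p\ge1$ and $0\le v\le p$, put
$$h_v=10\cdot2^v(p-v),\qquad d_v=h_v+10\cdot2^v,\qquad T_v=2^v(10p+12+v).$$
Then $d_{v+1}=2h_v$, $T_0=d_0+2$ and $T_{v+1}=2T_v+2^{v+1}$.

**Procedure $S_0(t)$.** Put $K_0=K$ and make a trial with step $t$ toward a center $c$ of $K_0$. If it is accepted, return *success*. Otherwise make $d_0+1$ more trials toward the same $c$, each at the midpoint of the current $b$ and the last rejected point. Return the chain of length 1 given by the last rejected trial.

**Procedure $S_{v+1}(t)$**, for $v<p$.

(a) Call $S_v(t)$. If it succeeds, return success.

(b) Call $S_v(2^{-h_v}t)$. If it succeeds, go back to (a).

(c) Put $K_0=K$. For $s=0,\dots,2^{v+1}-1$, make a trial with step $2^{-2h_v}t$ toward a center of $K_s$. If it is accepted, go back to (a); otherwise put $K_{s+1}=K_s\cap H_s$. If all these trials are rejected, return the chain.

The bisection in $S_0$ leaves the fraction $2^{-d_0-1}t$ of the original segment, while $b$ covers less than half of that segment. So its chain has reach $2^{-d_0}t$. By induction, all steps in $S_v(t)$ are at most $t$, and a call can end in only two ways:

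- It returns a chain of length $2^v$ and reach $2^{-d_v}t$.
- It succeeds. Its last trial was then an accepted trial with step $t$ toward a center of the current $K$.

**Algorithm 2.1.** Start with $K=X^0$, $l=0$, $p=1$, and repeat the following cycle.

1. Compute $\Delta=\max_{y\in K}e^T(y-l)$ and output $Y=[l,l+\Delta e]$. Put $\delta=\Delta/(64n^2)$ and $(b,\beta)=((1-\delta)l,-\delta)$. Discard all stored pairs.
2. Call $S_0(1/8)$. If it succeeds, set $l:=b$ and end the cycle.
3. Call $S_p(2^{-h_0}/8)$, and break it off if it has not returned after $2T_p$ trials. If it returns a chain with some $g(z_s)>0$, increase $p$ by 1.

**Lemma 2.4.** *Throughout Algorithm 2.1, $g(l)\le0$, $g(b)\le\beta\le-\delta/2$, and*
$$\Big[x^*-\frac{\delta}{2\kappa}e,\ x^*\Big]\subset K\subset\{y\ge b\}\cap\{y\ge l\}.\tag{8}$$
*No cycle increases $\Delta$. A cycle ending in step 2 multiplies $\Delta$ by at most $1-1/(64n)$.*

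*Proof.* We use induction along the run. At the start of a cycle $b\le l$, and convexity of $g$ between $0$ and $l$ gives $g(b)\le-\delta$. The right inclusion in (8) is preserved by construction. Hence all trials have $c\ge b$, and $b$ increases during a cycle.

An accepted trial with step $t$ multiplies $\delta-\beta$ by $1-t$. In step 2 the product of these factors is at least $7/8$, since $b$ covers at most $1/8$ of one segment. In step 3 it is at least $1-2T_p2^{-10p}/8\ge7/8$. So $\delta-\beta\ge2\delta(7/8)^2\ge3\delta/2$, that is, $\beta\le-\delta/2$.

If step 2 succeeds, $l$ is replaced by $z=\frac78(1-\delta)l+\frac18c$. Lemma 2.2(i) gives
$$e^T(z-l)\ge\frac{\Delta}{32n}-n\delta=\frac{\Delta}{64n}.$$
Otherwise $l$ is unchanged. Since $K$ only shrinks, the claims on $\Delta$ follow, and $\delta$ never increases.

By Lemma 2.1, the cube in (8) lies in $X^0$ and above every accepted point. Also, (6) implies $z\le x^*$. So Lemma 2.3 shows that every half-space $H$ applied to $K$ contains the cube. ∎

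The next lemma shows that one accepted trial either confirms a whole chain or finds it no longer needed.

**Lemma 2.5.** *Let a chain $K_0\supset\dots\supset K_m$ of reach $\tau$ be completed. Suppose that later in the same cycle a trial with step $t\ge2^{10m}\tau$ toward a center $c'$ of a body $K'$ is accepted. Suppose also that $K'\subset K$ and $|K'|\ge4^{1-2m}|K|$ just before this trial. Then after it $|K|\le(3/4)^m|K_0|$.*

*Proof.* We may assume that $|K|>(3/4)^m|K_0|$ before the trial. Put $\alpha=2^{-5m}$. Then $|K'|\ge4\alpha|K_0|$, and by (7) $|K_s|\ge4\alpha|K_0|$ for $s<m$.

Let $b$ have its value at the completion of the chain. Since $K'\subset K_0\cap\{y\ge b\}$, Lemma 2.2(ii) gives $c_s-b\le2^{10m}(c'-b)$. The accepted trial starts from some $b'\ge b$ and ends at
$$(1-t)b'+tc'\ \ge\ b+t(c'-b)\ \ge\ b+\tau_s(c_s-b)=z_s.$$
Thus every pair of the chain passes (6), and afterwards $K\subset K_m$. ∎

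Define the *gain* of a part of the run as $G=\log_{4/3}(|K|_{\rm before}/|K|_{\rm after})$. Gains are nonnegative and additive.

**Lemma 2.6.** *A call of $S_v$, or an initial part of it, with gain $G$ uses at most $T_v+46pvG$ trials. A successful call uses at most $1+46pvG$.*

*Proof.* This is clear for $v=0$. Divide a call of $S_{v+1}$ into passes, each beginning at (a). By induction, a pass with gain $G$ uses at most $T_{v+1}+46pvG$ trials.

We claim that a pass which goes back to (a) has $G\ge m:=2^v$.

If it goes back from (b), then (a) produced a chain of length $m$ and reach $2^{-d_v}t$. The accepted step $2^{-h_v}t$ is $2^{10m}$ times this reach. Lemma 2.5 applies with $K'=K$.

If it goes back from (c), then (b) produced a chain of length $m$ and reach $2^{-d_v-h_v}t$. The accepted step is again $2^{10m}$ times the reach. Until that trial, $b$ is fixed during (c), so $K$ can change only by cuts made in (c). Hence the body $K'=K_s$ then in use lies in $K$. As $s\le2m-1$, (7) gives $|K'|\ge4^{1-2m}|K|$, and Lemma 2.5 applies.

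In both cases the chain was begun during the pass, so the claim follows. Since $T_{v+1}\le46p2^v$, such a pass uses at most $46p(v+1)G$ trials. Adding the last pass proves the first bound. In a successful call the last pass is a single successful call of $S_v$, which proves the second. ∎

**Theorem 2.1.** *Assume (H) and (4). Every interval $Y$ of Algorithm 2.1 contains $x^*$. For each $0<\varepsilon\le1$, with $L=\log(4n\kappa/\varepsilon)$, we have $\|W(Y)\|\le\varepsilon$ after fewer than*
$$1600\,nL\log^2L$$
*residual evaluations.*

*Proof.* By (8), $x^*\in K\subset Y$. Consider the cycles which begin with $\Delta>\varepsilon$. In them
$$2\kappa/\delta\le128n^2\kappa/\varepsilon\le2^{4L}.\tag{9}$$
By (8), their total gain is at most $n\log_{4/3}2^{4L}\le10nL$.

A cycle ending in step 2 uses one trial. By Lemma 2.4 there are at most $1+64n\ln(n/\varepsilon)\le65nL$ of these. Any other cycle uses at most $3T_p\le69p2^p$ trials.

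If a cycle increases $p$, then $0<g(z_s)\le-\delta/2+\kappa2^{-d_p}$ for some $s$. Since $d_p=10\cdot2^p$, (9) gives $2^{p+1}\le L$. As $L\ge2$, it follows that $p\le\log L$ throughout. These cycles together use at most $69L\log L$ trials.

Every remaining cycle, with gain $G$, uses at most $138p^2G$ trials. There are three cases.

- *Step 3 succeeds.* Lemma 2.5 applies to the chain from step 2, so $G\ge1$. By Lemma 2.6 the cycle uses at most $T_0+1+46p^2G\le69p^2G$ trials.
- *Step 3 returns a chain with all $g(z_s)\le0$.* All its cuts pass (6), so $G\ge2^p$ and $3T_p\le69pG$.
- *Step 3 is broken off.* Lemma 2.6 gives $2T_p\le T_p+46p^2G$, so $3T_p\le138p^2G$.

The total is at most $65nL+69L\log L+1380nL\log^2L<1600nL\log^2L$. ∎

**Remark 2.1.** Besides evaluations, the algorithm needs one linear program per cycle and centers of explicitly given polytopes. Exact centroids are unnecessary. Averages of random points are centers with high probability, and can be computed in polynomial time as in [14]. The inclusion $x^*\in Y$ remains true if arbitrary interior points are used in place of centers. We have not optimized the constants and make no claim about practical speed.

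## 3. Order Interval Cutting–Newton Method

A Newton step improves the upper endpoint. For the lower endpoint we use the chord to $0$, which needs no isotonicity of $F'$.

**Lemma 3.1.** *Let $x^*\le x\le e$, and let $u=\min\{x,\ x-F'(x)^{-1}F(x)\}$ componentwise. Then $g(u)\ge0$, and*
$$Z(x)=\Big[\frac{u}{1+g(u)},\ u\Big]$$
*contains $x^*$. If moreover*
$$\|F'(y)-F'(z)\|\le r\|y-z\|,\qquad y,z\in X^0,\tag{10}$$
*and $\|x-x^*\|\le1/(2\kappa)$, then $\|W(Z(x))\|\le\kappa r\|x-x^*\|^2$.*

*Proof.* By (2),
$$x-F'(x)^{-1}F(x)-x^*=F'(x)^{-1}\big[F(x^*)-F(x)-F'(x)(x^*-x)\big]\ge0.\tag{11}$$
So $u\ge x^*$, and Lemma 2.1 excludes $g(u)<0$. For $\lambda=1/(1+g(u))$ we have $g(\lambda u)\le\lambda g(u)-(1-\lambda)=0$. Hence $\lambda u\le x^*$. Also $\|W(Z(x))\|\le g(u)\le\kappa\|u-x^*\|$.

If $\|x-x^*\|\le1/(2\kappa)$, then (2) with $y=0$ gives $F'(x)x\ge F(x)+e\ge e/2$. Thus $F'(x)^{-1}e\le2e$, that is, $\|F'(x)^{-1}\|\le2$. Now (10) and (11) give $\|u-x^*\|\le r\|x-x^*\|^2$. ∎

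**Algorithm 3.1.** For $k=0,1,\dots$, let $X^k=[\underline x^k,\bar x^k]$. Run Algorithm 2.1 for $n$ further trials, let $Y$ be its latest output, and put
$$X^{k+1}=X^k\cap Y\cap Z(\bar x^k).$$

One step uses $n+2$ values of $F$ and $2n$ rows of $F'$, or $3n^2+2n$ scalars. This is fewer than three steps of the method in [1] use.

**Theorem 3.1.** *Assume (H) and (4). Then (1) has a unique solution $x^*$ in $X^0$, and Algorithm 3.1 has the following properties.*

(i) *$x^*\in X^{k+1}\subset X^k$ for all $k$.*

(ii) *For $0<\varepsilon\le1$ and $L=\log(4n\kappa/\varepsilon)$,*
$$\|W(X^k)\|\le\varepsilon\quad\text{whenever}\quad k\ge1600L\log^2L.$$

(iii) *If (10) holds and $C=\kappa\max(r,2)$, then*
$$\|W(X^{k+1})\|\le C\|W(X^k)\|^2\quad\text{for all }k.$$
*In this case, with $L_0=\log(8n\kappa C)$ and $0<\varepsilon\le1/2$, the width is at most $\varepsilon$ whenever*
$$k\ge\lceil1600L_0\log^2L_0\rceil+\log\log(1/\varepsilon).$$

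*Proof.* Existence and uniqueness were shown in Lemma 2.1. Parts (i) and (ii) follow from Lemma 3.1 and Theorem 2.1.

Write $w_k=\|W(X^k)\|$. If $w_k\le1/(2\kappa)$, Lemma 3.1 gives $w_{k+1}\le\kappa rw_k^2$. Otherwise $w_{k+1}\le w_k\le2\kappa w_k^2$. By (ii), $Cw_{k_0}\le1/2$ for $k_0=\lceil1600L_0\log^2L_0\rceil$. Hence $Cw_{k_0+j}\le2^{-2^j}$, which completes (iii). ∎

**Remark 3.1.** Suppose that only $F(\underline x^0)\le0$ is known, but the conditions on $F$ and $F'$ hold on an order interval containing $X^0$ in its interior. At $\underline x^0-\tau F'(\underline x^0)^{-1}e$ the value of $F$ is $F(\underline x^0)-\tau e+o(\tau)$. For small $\tau>0$ this point can serve as the lower endpoint, and $\kappa$ then depends on $\tau$. Without such room we make no claim for the non-strict case.

**Remark 3.2.** If $F$ is order concave and $F(\underline x^0)\le0<F(\bar x^0)$, with the same conditions on $F'$, the theorem applies to $-F(-x)$.

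**Example 3.1.** On $[0,e]\subset R^2$ let
$$F(x)=\begin{pmatrix}4x_1-1\\2x_2-1+\max(x_2-x_1,0)^2\end{pmatrix}.$$
This map is convex and its Jacobian is a Lipschitz continuous M-matrix. Conditions (H) and (10) hold. Since $F'(e)=\operatorname{diag}(4,2)$, the method of [1] sends both endpoints to $(1/4,1/2)^T$. The solution is $(1/4,\sqrt{3/2}-3/4)^T$, so that method loses it in the first step.

**Example 3.2.** Let $n=1$ and $\kappa>2$. Obtain a smooth convex $F$ from $\max\{x-1,\kappa(x-1/2)\}$ by rounding the corner in a small neighborhood. The method of [1] raises the lower endpoint by at most $1/\kappa$ per step, so it needs at least $\kappa/4$ steps to reach width $1/4$. As $\kappa\to\infty$, Algorithm 3.1 needs $O(\log\kappa\,(\log\log\kappa)^2)$.

## 4. Lower Bounds

We use resisting oracles in the manner of [8], with increasing offsets and local smoothing as in [15].

Let each component of $\Phi:R^n\to R^n$ be a maximum of finitely many affine *pieces*, and let $\xi>0$. Convolve $\Phi$ with a smooth, even probability density. Take its support so small that a shift from the support changes each piece by at most $\xi/8$. The result $F$ is smooth and convex, and
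$$\Phi\le F\le\Phi+(\xi/8)e.$$

A piece lying more than $\xi/4$ below its component at $x$ has no influence on $F(x)$ or $F'(x)$. Row $i$ of $F'(x)$ is a convex combination of the gradients of the other pieces of $\Phi_i$. Moreover, only components within $\xi/8$ of $\max_i\Phi_i(x)$ can attain $g(x)$. So pieces at least $\xi$ below this maximum have no influence on the residual evaluation at $x$.

In both proofs every $\Phi_i$ starts with the piece $x_i-1$, so that $F(e)\ge0$. The slopes are bounded in advance, which lets us fix the density in advance. We may assume that the method uses all its evaluations.

**Theorem 4.1.** *Let $n\ge2$ and $R\ge1$ be integers. For any deterministic method making at most $(n-1)R$ residual evaluations in $[0,e]$, there are two smooth convex maps satisfying (H) and (4), with $\kappa\le2^{6R+2}$, which give the same answers and whose zeros are at distance at least $1/2$.*

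*Proof.* Let $N=3(n-1)R+1$ and $\xi=1/N$. We introduce $N$ linear forms in turn. The $s$-th form $\ell$ contributes the piece $\ell(x)-2-s/N$.

Divide the evaluations into rounds $\nu=0,\dots,R-1$ of length $n-1$. For $j<n$ put
$$\omega_\nu=4^{-\nu-1},\quad\lambda_\nu=2\cdot64^R16^{-\nu},\quad\mu_j^0=\tfrac12,\quad y_j^\nu=x_j-\mu_j^\nu x_n.$$
At the start of round $\nu$, introduce the forms $\lambda_\nu(\sigma y_j^\nu-\omega_\nu x_n)$ for all $j<n$ and $\sigma=\pm1$.

At an evaluation point $x$, choose $j$ with the largest $|y_j^\nu|$ among the indices not yet chosen in this round. Choose $\sigma=\pm1$ with $\sigma y_j^\nu\ge0$. Introduce the form $\lambda_\nu(\sigma y_j^\nu+\omega_\nu x_n/4)$, and put $\mu_j^{\nu+1}=\mu_j^\nu-\sigma\omega_\nu/2$. Answer using the pieces introduced so far.

Pieces with $\sigma=1$ belong to $\Phi_j$, and pieces with $\sigma=-1$ to $\Phi_n$. The last form is $6x_n$. Its piece is omitted from the first map and belongs to $\Phi_n$ in the second. For $\nu'\ge\nu$ we have
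$$|\mu_j^{\nu'}-\mu_j^\nu|\le\tfrac23\omega_\nu.\tag{12}$$

*The answers are consistent.* At an evaluation in round $\nu$, let $M$ be the largest value of the forms introduced so far, and let $A=\max_j|y_j^\nu|$. Then
$$M\ge\lambda_\nu\max\{A-\omega_\nu x_n,\ \omega_\nu x_n/4\}\ge6x_n.$$
Later forms of the same round are at most $M$ by the choice of $j$. By (12), forms of later rounds are at most $\lambda_\nu(A+\omega_\nu x_n)/16\le9M/16$. So every later piece lies at least $\xi$ below the current maximum and does not change the answer.

*The maps are admissible.* Put $\mu_j=\mu_j^R$. By (12), each form other than the last can be written
$$\lambda_\nu\big(\sigma(x_j-\mu_jx_n)-\theta x_n\big),\qquad\theta\ge\omega_\nu/12.\tag{13}$$
Its coefficient of $x_n$ is $-\sigma\lambda_\nu$ times a number in $[1/12,11/12]$. Hence $\|F'\|\le2\lambda_0=2^{6R+2}$, and $F'$ has positive diagonal and nonpositive off-diagonal entries.

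Since $\Phi_i\ge-1$ on $[0,e]$, a form has influence at $x\in[0,e]$ only if it is positive there. Thus $F(0)=-e$. Now list first the indices $j<n$ with $x_j\le\mu_jx_n$, then $n$, then the rest. By (13), $F'(x)$ is triangular in this order. Its inverse is therefore nonnegative.

*The zeros are far apart.* For the first map, all forms are negative at $z=(\mu_1,\dots,\mu_{n-1},1)^T$. So $F(z)=z-e\le0$, and $x_n^*=1$ by Lemma 2.1. For the second map, $0=F_n(x^*)\ge6x_n^*-3$. ∎

**Theorem 4.2.** *Let $n\ge4$. For any deterministic method evaluating all of $F$ and $F'$ at no more than $n/4$ points of $[0,e]$, there are two smooth convex maps satisfying (H) on $[0,e]$, with $\kappa\le32n$, which give the same answers and whose zeros are at distance at least $1/8$.*

*Proof.* Put $\gamma=1-1/n$, $\xi=1/(16n^2)$, $\theta_s=1/(16n)+s\xi$ and $q=\lfloor n/4\rfloor$.

At the $s$-th point $x$, choose $j_s$ with the least $x_j$ among the indices not yet chosen. Add the piece $x_i-\gamma x_{j_s}-\theta_s$ to every $\Phi_i$ whose index is still unchosen, and answer using the pieces so far. After $q$ points, complete the ordering arbitrarily and add pieces by the same rule. At the $s$-th point, each later piece lies at least $\xi$ below the $s$-th added piece of its component. So the answers do not depend on the completion.

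Every $F'(x)$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence its inverse is nonnegative. Also $\|F'\|\le2$ and $F(0)\le-e/(16n)$, so $\kappa\le32n$.

The vector with $z_{j_s}=\gamma^{s-1}$ satisfies $F(z)\le0$. Hence $x^*_{j_{q+1}}\ge\gamma^q\ge3/4$. On the other hand, $\Phi(x^*)\le0$ gives $x^*_{j_{s+1}}\le\gamma x^*_{j_s}+1/(8n)$. Hence $x^*_{j_n}\le\gamma^{n-1}+1/8\le5/8$. Placing one unchosen index either in position $q+1$ or in position $n$ gives the two maps. ∎

**Remark 4.1.** For a given bound $\kappa$, take $R=\lfloor(\log\kappa-2)/6\rfloor$ in Theorem 4.1. If $n\ge2$, $\kappa\ge\max(n,256)$ and $1/\kappa\le\varepsilon<1/2$, a deterministic method needs $\Omega(nL)$ residual evaluations to guarantee an enclosure of width $\varepsilon$. In this range Theorem 2.1 is optimal up to a factor $O(\log^2L)$. We do not know whether that factor can be removed.

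**Remark 4.2.** Theorem 4.1 does not cover methods that use all of $F$ and $F'$. For these, Theorem 4.2 shows that the number of evaluation points must still grow linearly with $n$. In particular, no deterministic method using a bounded number of points per step can satisfy Theorem 3.1(ii) in all dimensions.
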